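# THE DOUBLE KERNEL METHOD TO SECOND ORDER: AN EFFICIENT SMOOTHING FACTOR IN $L_1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f_{nh}$ be the kernel estimate of a density $f$ on the real line, with a kernel of order $s$. Devroye (1989) showed that for smooth $f$, the double kernel method has an $L_1$ error that is asymptotically within a factor $C>1$ of the best possible. We rescale the method by a constant that depends on the kernels alone, and apply it twice. The resulting smoothing factor $H$ is universally consistent, and achieves $C=1$ under weaker conditions on $f$. If the kernel has compact support and a derivative of bounded variation, and $f$ has light tails and smoothness above $s+1/2$, then

$$\frac{\mathbf E\int|f_{nH}-f|}{\mathbf E\inf_h\int|f_{nh}-f|}=1+\frac{\gamma(f)+o(1)}{n^{1/(2s+1)}}$$

with an explicit $\gamma(f)>0$. No data-based smoothing factor has a smaller constant in the local asymptotic minimax sense. Moreover, $\mathbf E\int|f_{nH}-f|<\inf_h\mathbf E\int|f_{nh}-f|$ for all large $n$.

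**Keywords and phrases.** Density estimation. Double kernel method. Bandwidth selection. Second-order efficiency. Wiener chaos.

**Mathematics Subject Classifications:** 62G07, 62G20.

**Contents.** 1. Introduction. 2. Consistency. 3. Asymptotic optimality. 4. Second-order optimality. 5. A lower bound for all smoothing factors. 6. References.

## Section 1: INTRODUCTION

Let $X_1,\dots,X_n$ be independent with density $f$ and empirical measure $\mu_n$. Write $K_h(x)=K(x/h)/h$, and let

$$f_{nh}=K_h*\mu_n,\qquad J_n(h)=\int|f_{nh}-f|$$

be the kernel estimate and its error. The double kernel method of Devroye (1989) introduces a second estimate $g_{nh}=L_h*\mu_n$ and takes the minimizer $H$ of $\int|f_{nh}-g_{nh}|$. His Theorem O1 concerns a kernel $K$ of order $s$ and a kernel $L$ of higher order with $c_0=4\|L\|_2/\|K\|_2<1$. For densities with an integrable $s$-th derivative, under a tail condition stronger than $\int\sqrt f<\infty$, it gives

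$$\limsup_{n\to\infty}\frac{\mathbf EJ_n(H)}{\inf_h\mathbf EJ_n(h)}\le\frac{1+c_0}{1-c_0}.\tag{1}$$

He also shows that $\mathbf E\inf_hJ_n(h)$ may serve as the denominator.

We determine how small these two ratios can be made. One smoothing factor $H$, defined in Section 2, has all of the following properties.

A. It is consistent for every density (Theorem C1).

B. Both ratios tend to one for the kernels and densities of (1), and the extra tail condition is not needed (Theorem A1).

C. Under the conditions of Section 4, $\mathbf EJ_n(H)/\mathbf E\inf_hJ_n(h)=1+(\gamma(f)+o(1))n^{-1/(2s+1)}$ (Theorem E1). Both the rate and the constant are optimal among all data-based smoothing factors (Theorem B1).

D. Under the same conditions, the ratio in (1) is eventually at most $1-cn^{-1/(2s+1)}$ for some $c>0$ (Theorem E2). Thus $H$ beats every deterministic smoothing factor, even one chosen with knowledge of $f$.

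The main contributions are C and D. Earlier work in $L_1$ concerns the leading constant. Hall and Wand (1988) obtained the constant one for a plug-in rule under smoothness and moment conditions. Devroye and Lugosi (1996, 1997) obtained the constant three for all densities by minimum distance methods. Variants of the double kernel method were studied by Berlinet and Devroye (1994) and Jones (1998). We know of no earlier second-order expansion or efficiency bound for a data-based smoothing factor in $L_1$.

For squared error such a theory exists, and it is the model for ours. Hall and Marron (1987) found the best rate at which the minimizer of the integrated squared error can be estimated, and Hall and Johnstone (1992) gave information bounds and efficient procedures. Fan and Marron (1992) treated the minimizer of the mean error. These arguments rest on expanding a square. In their place we use the Wiener chaos decomposition of the derivative of $J_n$, after a Gaussian approximation of the kind that Csörgő and Horváth (1988) applied to $L_p$ errors. The derivative has a linear part, which no rule can observe, and a nonlinear part. A double kernel criterion with a widely stretched second kernel turns out to reproduce the whole nonlinear part.

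Two ingredients of the rule have precedents. Selecting with one kernel and converting by a known constant is the principle of one-sided and indirect cross-validation in $L_2$ (Hart and Yi, 1998; Savchuk, Hart and Sheather, 2010). A slowly growing stretch of $L$ was suggested in the remarks of Devroye (1989), as a way to reach the constant one on a subclass of densities.

For densities outside the class of Section 3 we claim only consistency. The second-order results need a kernel of compact support and slightly more than half an additional derivative.

## Section 2: CONSISTENCY

**The kernels.** Fix an even integer $s\ge2$. We call a symmetric function $N$ *admissible* if

A. $N$ is bounded, and $|N|$ has a symmetric unimodal integrable majorant;

B. $\|N-N_c\|_1\le C(c-1)$ for some $C$ and all $c>1$;

C. $\int|y|^s|N(y)|\,dy<\infty$, and $\int y^jN(y)\,dy=0$ for $0<j<s$.

Admissibility is preserved by linear combinations, dilations and convolutions. Put $\beta(N)=\int y^sN(y)\,dy/s!$. Throughout, $K$ is admissible, $\int K=1$, and

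$$\beta=\beta(K)\ne0,\qquad\kappa=\|K\|_2.$$

These are the smooth regular class $s$ kernels of Devroye (1989). The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line.

**The rule.** Let $L$ be admissible, with $\int L=1$ and $\beta(L)\ne\beta$. Define

$$\lambda=\lambda(L)=\left(\frac{\|K-L\|_2\,|\beta|}{\kappa\,|\beta-\beta(L)|}\right)^{2/(2s+1)},\qquad D_L(h)=\int|f_{n,\lambda h}-g_{n,\lambda h}|.$$

The reason for this choice is that $D_L(h)$ is a constant multiple of $\|M[L]_h*\mu_n\|_1$, where

$$M[L]=\frac{\beta\,\lambda^{-s}}{\beta-\beta(L)}(K-L)_\lambda\quad\text{satisfies}\quad\int M[L]=0,\quad\beta(M[L])=\beta,\quad\|M[L]\|_2=\kappa.\tag{2}$$

Let $a=\exp\sqrt{\log n}$ and $L^{(n)}=(2K-K*K)_a$. This is a stretched version of the kernel of Stuetzle and Mittal (1979). Note that $\beta(K*K)=2\beta$ and $\beta(L^{(n)})=0$.

*Step 1.* Let $H_0$ minimize $D_{K*K}(h)$ over $h>0$.

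*Step 2.* Let $H$ minimize $D_{L^{(n)}}(h)$ over $|\log(h/H_0)|\le1/a$.

The minima exist, because $D_L$ is continuous and tends to its upper bound $\|K-L\|_1$ at $0$ and $\infty$. Any measurable choice of minimizers is allowed. From now on $H$ denotes this smoothing factor.

**THEOREM C1.** *For every density $f$, $J_n(H)\to0$ almost surely and in the mean.*

**PROOF.** Lemma O2 of Devroye (1989) applies to two integrable kernels that satisfy B and whose Fourier transforms agree on no neighborhood of zero. It states that the minimizer $H'$ of $\int|f_{nh}-g_{nh}|$ satisfies $H'\to0$ and $nH'\to\infty$ completely. The pair $(K,K*K)$ qualifies since $\beta\ne0$. As $H/H'$ stays between positive constants, $H\to0$ and $nH\to\infty$ completely. These two limits imply $J_n(H)\to0$ almost surely (Devroye and Györfi, 1985, Theorem 6.1; Devroye, 1987, Theorem 3.3). Finally, $J_n\le1+\|K\|_1$. □

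## Section 3: ASYMPTOTIC OPTIMALITY

**The main result.** Let $\mathcal S_s$ be the class of densities with $\int\sqrt f<\infty$ whose $s$-th distributional derivative is a finite signed measure $\nu$. Such densities are bounded and continuous. Write $\nu=f^{(s)}dx+\nu_0$, where $\nu_0$ is singular. We use the normalization

$$\varepsilon=n^{-1/(2s+1)},\qquad r=\varepsilon^s=(n\varepsilon)^{-1/2},\qquad h=\varepsilon e^t,$$

and put

$$b=e^{st}\beta f^{(s)}(x),\qquad\sigma=e^{-t/2}\kappa\sqrt{f(x)},\qquad z=b/\sigma.$$

Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$. Where $\sigma=0$, we read $z^k\phi(z)$ as $0$ and $2\Phi(z)-1$ as $\operatorname{sgn}b$. With $B_0=|\beta|\,|\nu_0|(\mathbb R)$, define

$$\Psi(t)=e^{st}B_0+\int\mathbf E|b+\sigma Z|\,dx.$$

For $\nu_0=0$ this is the familiar limit of the normalized risk (Devroye and Györfi, 1985, Chapter 5; Hall and Wand, 1988). Since $\mathbf E|b+\sigma Z|=b(2\Phi(z)-1)+2\sigma\phi(z)$, differentiation gives

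$$\Psi'(t)=se^{st}B_0+\int\Gamma(b,\sigma)\,dx,\qquad\Gamma(b,\sigma)=sb(2\Phi(z)-1)-\sigma\phi(z),\tag{3}$$

$$\Psi''(t)=s^2e^{st}B_0+\int\Big\{s^2b(2\Phi(z)-1)+\tfrac12\sigma\phi(z)\big(1+(2s+1)^2z^2\big)\Big\}dx.\tag{4}$$

Thus $\Psi''$ is continuous and positive. Also $\Psi(t)\ge c\max(e^{st},e^{-t/2})$, so $\Psi$ has a unique minimizer $t_0$.

For an admissible $N$, let $P_N$ be its Peano kernel, the even function with

$$P_N(x)=\int_x^\infty\frac{(y-x)^{s-1}}{(s-1)!}N(y)\,dy,\qquad x>0.$$

Then $P_N$ is integrable, $\int P_N=\beta(N)$, and Taylor's formula gives

$$N_h*f-\Big(\int N\Big)f=h^s\,(P_N)_h*\nu.\tag{5}$$

**THEOREM A1.** *Let $f\in\mathcal S_s$, and let $L$ be admissible with $\int L=1$ and $\beta(L)\ne\beta$. If $\nu_0\ne0$, assume that neither $P_K$ nor $P_{K-L}$ changes sign. Let $H_L$ minimize $D_L$. Suppose that $|\log(H'/H_L)-y|\le\delta_n$ for a constant $y$ and numbers $\delta_n\to0$. Then*

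$$\frac{\mathbf EJ_n(H')}{\mathbf E\inf_hJ_n(h)},\qquad\frac{\mathbf EJ_n(H')}{\inf_h\mathbf EJ_n(h)},\qquad\frac{J_n(H')}{\inf_hJ_n(h)}$$

*all tend to $\Psi(t_0+y)/\Psi(t_0)$, the last one almost surely.*

*In particular, for the smoothing factor $H$ of Section 2 the three ratios tend to one whenever $\nu_0=0$. If $s=2$ and $K\ge0$, they do so for all $f\in\mathcal S_2$.*

**EXAMPLE 1.** The original double kernel rule is $\lambda H_L$. Its exact asymptotic constant is therefore $\Psi(t_0+\log\lambda)/\Psi(t_0)$. For $\beta(L)=0$, this equals one if and only if $\|K-L\|_2=\|K\|_2$.

**EXAMPLE 2.** Devroye (1989) asked about the pair $(K,K*K)$. Its smoothing factor becomes asymptotically optimal after division by $(\|K-K*K\|_2/\kappa)^{2/(2s+1)}$. For the normal kernel this number is about $0.594$.

**EXAMPLE 3.** For a nonnegative kernel of compact support, membership of $\mathcal S_2$ is necessary for the rate $n^{-2/5}$ (Devroye and Györfi, 1985, Chapter 5). So $H$ is asymptotically optimal whenever that rate is attainable. This includes the triangular and Laplace densities.

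**The normalized criterion.** In the next two lemmas, $N$ is a fixed admissible function with $\beta(N)=\beta$ and $\|N\|_2=\kappa$. Set

$$\Lambda_N(t)=\frac1r\Big\|N_h*\mu_n-\Big(\int N\Big)f\Big\|_1.$$

Thus $\Lambda_K(t)=J_n(h)/r$, and $\Lambda_{M[L]}(t)$ is proportional to $D_L(h)$.

**LEMMA A1.** *Let $f\in\mathcal S_s$. If $\nu_0=0$ or $P_N$ does not change sign, then $\mathbf E\Lambda_N\to\Psi$ uniformly on compact sets.*

**PROOF.** Let $t_n\to t$, $h=\varepsilon e^{t_n}$, and $Z_n=r^{-1}(N_h*\mu_n-N_h*f)$. We first control the tails of $\mathbf E|Z_n(x)|$.

On an interval $I$ of length $h$, $f$ is within $h^{s-1}|\nu|(I)$ of a polynomial $f_I$ of degree less than $s$. By homogeneity and compactness, every such polynomial satisfies $\sup_I|f_I|\le C(h^{-1}\int_I\sqrt{|f_I|})^2$. Hence

$$\sup_If\le C\Big(h^{-1}\int_I\sqrt f\Big)^2+Ch^{s-1}|\nu|(I).$$

Let $I_j=[jh,(j+1)h)$, let $\pi_j=\int_{I_j}f$, and let $m$ be the finite measure $\sqrt f\,dx+|\nu|$. The function $\pi\mapsto\min(\pi,\sqrt{\pi/n})$ is increasing and subadditive, so

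$$\min\big(\pi_j,\sqrt{\pi_j/n}\big)\le C(nh)^{-1/2}\int_{I_j}\sqrt f+Ch^s|\nu|(I_j)\le Cr\,m(I_j).$$

The function $N^*(x)=\sup_{|y|\le1}|N(x-y)|$ is integrable by A. Split $\mu_n-f$ over the intervals $I_j$, and bound each piece by the better of its first and second moment bounds. This gives

$$\mathbf E|Z_n(x)|\le C\sum_jm(I_j)N^*_h(x-jh).$$

Consequently $\lim_{T\to\infty}\limsup_n\int_{|x|>T}\mathbf E|Z_n|=0$.

The variance of $Z_n(x)$ is uniformly bounded and tends to $\sigma^2$. Its summands are $O(r)$, so $Z_n(x)\to\sigma Z$ in law. Also $(P_N)_h*f^{(s)}\to\beta f^{(s)}$ in $L_1$. Put $U_n=e^{st_n}(P_N)_h*f^{(s)}+Z_n$. Bounded convergence and the tail estimate show that $\mathbf E|U_n|\to\mathbf E|b+\sigma Z|$ in $L_1(dx)$.

By (5), it remains to add $V_n=e^{st_n}(P_N)_h*\nu_0$. If $\nu_0\ne0$, then $\|P_N\|_1=|\beta|$. This and the weak convergence of $V_n\,dx$ to $e^{st}\beta\nu_0$ give $\int|V_n|\to e^{st}B_0$. Given $\delta>0$, choose a compact null set carrying all but $\delta$ of $|\nu_0|$, and an open neighborhood $O$ of it with Lebesgue measure below $\delta$. Then $\limsup\int_{O^c}|V_n|\le C\delta$, and

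$$\int\Big|\mathbf E|U_n+V_n|-\mathbf E|U_n|-|V_n|\Big|\le2\int_O\mathbf E|U_n|+2\int_{O^c}|V_n|.$$

Let $n\to\infty$ and then $\delta\to0$. □

**LEMMA A2.** *Let $f$ be a bounded continuous density. For every $A$ and every sufficiently large $R$, with probability $1-O(n^{-2})$,*

$$\sup_{|t|\le R}|\Lambda_N(t)-\mathbf E\Lambda_N(t)|\le C\sqrt{\varepsilon\log n}\qquad\text{and}\qquad\inf_{|t|>R}\Lambda_N(t)\ge A.$$

*The same holds if $f$ is replaced, as sampling density and in $\Lambda_N$, by densities $p=p_n$ that converge uniformly to $f$.*

**PROOF.** Changing one observation changes $r\Lambda_N(t)$ by at most $2\|N\|_1/n$. By B, $r\Lambda_N$ is Lipschitz in $t$ with a fixed constant. Apply the bounded difference inequality (McDiarmid, 1989) on a grid of mesh $1/n$ in $t$. With probability $1-O(n^{-2})$,

$$\sup_{n^{-6}\le h\le1}r|\Lambda_N-\mathbf E\Lambda_N|\le C\sqrt{\log n/n}=Cr\sqrt{\varepsilon\log n}.\tag{6}$$

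This is the first claim. For the second we consider three ranges, each time discarding an event of probability $O(n^{-2})$.

*The range $h<n^{-6}$.* Since $p$ is bounded, we may assume that all spacings of the sample exceed $n^{-4}$. Integration over the disjoint intervals of length $n^{-4}$ centered at the observations gives $r\Lambda_N\ge\|N\|_1-o(1)$.

*The range $n^{-6}\le h\le\varepsilon e^{-R}$.* Let $x$ lie in a fixed compact interval on which $f>0$, and put $Y=N_h*(\mu_n-p)(x)$. Then $\mathbf EY^2\ge c/(nh)$ and $\mathbf EY^4\le C((nh)^{-2}+(nh)^{-3})$. By Hölder's inequality,

$$\mathbf E|Y|\ge(\mathbf EY^2)^{3/2}(\mathbf EY^4)^{-1/2}\ge c(1+nh)^{-1/2}.$$

As $\mathbf E|Y+y|\ge\mathbf E|Y|/2$ for every constant $y$, we get $\mathbf E\Lambda_N\ge c\min(1/r,e^{R/2})$, with $c$ independent of $R$. Now use (6).

*The range $h\ge\varepsilon e^R$.* Hats denote Fourier transforms. Choose $\omega_0>0$ so that $|\hat p(\omega)|\ge1/2$ and $|\hat N(\omega)-\hat N(0)|\ge c\omega^s$ on $[0,\omega_0]$. The $L_1$ norm dominates the Fourier transform at $\omega=\omega_0/\max(1,h)$, so

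$$r\Lambda_N\ge c\min(h,1)^s-\|N\|_1|\hat\mu_n(\omega)-\hat p(\omega)|.$$

For $h\le1$ we have $\omega=\omega_0$, and the last term is $O(\sqrt{\log n/n})=o(r)$ by Hoeffding's inequality. Thus $\Lambda_N\ge ce^{sR}-o(1)$. For $h>1$, it suffices that $\sup_{[0,\omega_0]}|\hat\mu_n-\hat p|$ be below a small constant. This fails with exponentially small probability, by Hoeffding's inequality applied at finitely many frequencies and to the proportion of observations outside a large fixed interval. □

**Proof of Theorem A1.** By (2), both lemmas apply to $N=K$ and $N=M[L]$. Take $A=\Psi(t_0)+1$ and $R>|t_0|+|y|+1$ large. Outside an event of probability $O(n^{-2})$, both criteria are within a deterministic $o(1)$ of $\Psi$ on $[-R,R]$, and are at least $A$ elsewhere. Then

$$\log(H_L/\varepsilon)=t_0+o(1),\qquad\inf_hJ_n(h)=r(\Psi(t_0)+o(1)),\qquad J_n(H')=r(\Psi(t_0+y)+o(1)).$$

The exceptional probabilities are summable, and $J_n$ is bounded. This proves the claims for the first and third ratios. For the second, use $\mathbf E\inf_hJ_n\le\inf_h\mathbf EJ_n\le\mathbf EJ_n(\varepsilon e^{t_0})$.

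The smoothing factor $H$ is the case $L=K*K$, $y=0$, $\delta_n=1/a$. If $s=2$ and $K\ge0$, then $P_K\ge0$ and $P_{K-K*K}=-K*P_K\le0$. □

## Section 4: SECOND-ORDER OPTIMALITY

**The main result.** In this section and the next we make two further assumptions.

**(K)** $K$ has compact support and is absolutely continuous, with a derivative of bounded variation.

**(F)** $f$ has $s$ derivatives, and $f,f',\dots,f^{(s)}$ are $O((1+|x|)^{-k})$ for every $k$. The derivative $f^{(s)}$ is uniformly Hölder with an exponent $\alpha\in(1/2,1]$.

The kernel $\frac34(1-x^2)_+$ satisfies (K). The density may have zeros or compact support, and the rule does not use $\alpha$.

Evaluate $\sigma$ and $z$ at $t=t_0$, and define

$$w=z\phi(z),\qquad\gamma(f)=\frac{s\,\operatorname{Var}_fw(X_1)}{\int\sigma\phi(z)\,dx\ \int\sigma\phi(z)\big(1+(2s+1)z^2\big)\,dx}.$$

Put $\chi=\Psi''(t_0)$. From (3), (4) and $\Psi'(t_0)=0$, we obtain $\Psi(t_0)=(2+1/s)\int\sigma\phi(z)$ and $\chi=(s+\frac12)\int\sigma\phi(z)(1+(2s+1)z^2)$. Therefore

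$$\gamma(f)=\frac{(2s+1)^2\operatorname{Var}_fw(X_1)}{2\chi\,\Psi(t_0)}.\tag{7}$$

The function $f^{(s)}$ has integral zero and does not vanish identically, so it takes both signs on $\{f>0\}$. The same is then true of $w$, and $\gamma(f)>0$.

A rule tailored to one density can have no excess error there. To compare rules, we therefore allow the sampling density to be

$$p=p_{n,\theta}=f\,(1+\theta q/\sqrt n),\qquad q=q_0-\int q_0f,\tag{8}$$

where $\theta\in\mathbb R$ and $q_0\in C_c^\infty(\mathbb R)$ are fixed. This is a density for large $n$. In $J_n$ and $\Lambda_N$, $f$ is then replaced by $p$. The quantities $b,\sigma,z,w,\Psi,t_0$ always refer to $f$. A fixed density is the case $\theta=0$.

**THEOREM E1.** *Assume (K) and (F). Under (8),*

$$\frac{\mathbf EJ_n(H)}{\mathbf E\inf_hJ_n(h)}=1+\big(\gamma(f)+o(1)\big)\,n^{-1/(2s+1)}.$$

*Also, $n^{1/(2s+1)}\big(J_n(H)/\inf_hJ_n(h)-1\big)$ tends in law to $\gamma(f)Z^2$.*

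**THEOREM E2.** *Under the same conditions, there is a $c>0$ such that for all large $n$,*

$$\mathbf EJ_n(H)\le\big(1-c\,n^{-1/(2s+1)}\big)\inf_h\mathbf EJ_n(h).$$

**The local expansion.** Let $F_p$ and $F_n$ be the true and empirical distribution functions. By Komlós, Major and Tusnády (1975), the sample can be constructed together with a Brownian bridge $\mathbb B$ so that, with probability $1-O(n^{-2})$,

$$\sup_x\big|\sqrt n(F_n-F_p)(x)-\mathbb B(F_p(x))\big|\le C\log n/\sqrt n.\tag{9}$$

For $\psi\in L_2(p)$ put $G(\psi)=\int\psi\,d(\mathbb B\circ F_p)$. This is a centered Gaussian process with covariance $\operatorname{Cov}_p(\psi_1(X_1),\psi_2(X_1))$.

Write $M=M[L^{(n)}]$. The *local coordinate* of $h=\varepsilon e^t$ is $\tau=(t-t_0)/\sqrt\varepsilon$. For $N\in\{K,M\}$ let

$$Y_N(\tau)=\frac{\Lambda_N(t_0+\sqrt\varepsilon\,\tau)-\Lambda_N(t_0)}{\varepsilon},\qquad\tau_n=\frac2{a\sqrt\varepsilon}.$$

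The next lemma is proved at the end of the section.

**LEMMA E1.** *There are centered random variables $Q_n$, uncorrelated with $G(w)$, with $c\le\mathbf EQ_n^2\le C$ and $\mathbf EQ_n^4\le C\varepsilon^{-2}$ for large $n$, that have the following property. Put*

$$\xi_M=Q_n,\qquad\xi_K=Q_n+(2s+1)G(w).$$

*There are numbers $\delta_n\to0$, random variables $S_n\ge0$ with $\mathbf ES_n^2\to0$, and events $\Omega_n$ of probability $1-O(n^{-2})$ on which:*

*(i) $|\log(H_0/\varepsilon)-t_0|\le C\varepsilon^{1/6}$, and $|\Lambda_K-\Psi|\le\varepsilon^{1/3}$ on $[t_0-1,t_0+1]$;*

*(ii) $Y_K(\tau)\ge c\tau_n^2$ for all $|\tau|\ge\tau_n$;*

*(iii) for $N\in\{K,M\}$ and all $|\tau|\le\tau_n$,*

$$\big|Y_N(\tau)-\tfrac12\chi\tau^2-\xi_N\tau\big|\le\delta_n\tau^2+S_n(1+|\tau|).$$

Thus the true error and the observable criterion are close to two parabolas whose slopes differ only by $(2s+1)G(w)$.

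On $\Omega_n$, $J_n$ attains its minimum, by (ii). Let $\hat\tau_K$ be the local coordinate of a minimizer, and let $\hat\tau_M$ be that of $H$.

**LEMMA E2.** *For $N\in\{K,M\}$, $\mathbf E\{(\hat\tau_N+\xi_N/\chi)^2;\Omega_n\}\to0$.*

**PROOF.** We work on $\Omega_n$. By (i) and (ii), $\hat\tau_N$ minimizes $Y_N$ over an interval $W_N$ with

$$[-\tau_n/4,\tau_n/4]\subset W_N\subset[-\tau_n,\tau_n].$$

From $Y_N(\hat\tau_N)\le Y_N(0)=0$ and (iii), we get $|\hat\tau_N|\le C(1+|\xi_N|+S_n)$. So $\hat\tau_N$ is bounded in $L_2$.

By (i), $|Y_K(\varepsilon^{-1/3})|\le C\varepsilon^{-2/3}$. Then (iii) gives $|\xi_K|\le C\varepsilon^{-1/3}+2S_n$. Let $\bar\tau_N$ be the point of $W_N$ nearest to $-\xi_N/\chi$. Since $\varepsilon^{-1/3}=o(\tau_n)$,

$$|\bar\tau_N+\xi_N/\chi|\le2S_n/\chi+\big(C|G(w)|-\tau_n/8\big)_+,$$

which tends to zero in $L_2$.

At any random $\tau$ that is bounded in $L_2$, the right side of (iii) tends to zero in $L_1$, by the Cauchy–Schwarz inequality. Hence $Y_N(\hat\tau_N)\le Y_N(\bar\tau_N)$ implies

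$$\mathbf E\{(\hat\tau_N+\xi_N/\chi)^2;\Omega_n\}\le\mathbf E\{(\bar\tau_N+\xi_N/\chi)^2;\Omega_n\}+o(1)=o(1).\qquad\square$$

**Proof of Theorems E1 and E2.** The event $\Omega_n^c$ contributes $O(n^{-2})=o(r\varepsilon)$ to every expected error. By the fourth moment bound, it contributes $o(1)$ to the first two moments of $\xi_K$ and $\xi_M$.

On $\Omega_n$, Lemma E2 and (iii) give, up to terms that tend to zero in $L_1$,

$$\frac{J_n(H)-\inf_hJ_n(h)}{r\varepsilon}=Y_K(\hat\tau_M)-Y_K(\hat\tau_K)=\frac{(\xi_K-\xi_M)^2}{2\chi}=\frac{(2s+1)^2G(w)^2}{2\chi}.$$

By (i) and (ii), $\inf_hJ_n(h)=r(\Psi(t_0)+o(1))$ uniformly on $\Omega_n$. The variance of $G(w)$ tends to $\operatorname{Var}_fw(X_1)$. Theorem E1 now follows from (7).

For a deterministic $\tau$ with $|\tau|\le\tau_n$, (iii) and $\mathbf E\xi_K=0$ give

$$\mathbf E\{Y_K(\tau);\Omega_n\}\ge(\chi/2-o(1))\tau^2-o(1)(1+|\tau|)\ge-o(1),$$

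uniformly in $\tau$. For $|\tau|>\tau_n$ the left side is nonnegative by (ii). Hence

$$\inf_h\mathbf EJ_n(h)=\mathbf EJ_n(\varepsilon e^{t_0})+o(r\varepsilon).$$

On the other hand, $\mathbf E\xi_KQ_n=\mathbf EQ_n^2$, so

$$\frac{\mathbf EJ_n(H)-\mathbf EJ_n(\varepsilon e^{t_0})}{r\varepsilon}=\mathbf E\Big\{\frac{Q_n^2}{2\chi}-\frac{\xi_KQ_n}{\chi}\Big\}+o(1)=-\frac{\mathbf EQ_n^2}{2\chi}+o(1).$$

Since $\mathbf EQ_n^2\ge c$ and $\inf_h\mathbf EJ_n(h)\sim r\Psi(t_0)$, Theorem E2 follows. □

**The remaining lemmas.** It remains to prove Lemma E1. Put

$$\ell=a\varepsilon,\qquad\zeta=a^{s+1}\varepsilon^\alpha,\qquad\eta=\varepsilon^{1/4},\qquad T=\varepsilon^{-(2\alpha-1)/20}.$$

The sequence $a$ grows more slowly than any power of $n$, and faster than any power of $\log n$. In particular,

$$\ell\le\zeta,\qquad T\zeta=o(\sqrt\varepsilon),\qquad\zeta/\eta=o(1/a),\qquad a\eta T^2=o(1/a),\qquad Tr\log n=o(\varepsilon).\tag{10}$$

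Write $\dot N(y)=-N(y)-yN'(y)$, so that $\partial_tN_h=\dot N_h$. Let $M^0=M[K*K]$. For $N\in\{K,M^0,M\}$, integration by parts shows that the moments of $\dot N$ of orders $0,\dots,s-1$ vanish, and that

$$\beta(\dot N)=s\beta,\qquad\int N\dot N=-\kappa^2/2.$$

Since $\|K-L^{(n)}\|_2^2=\kappa^2+O(1/a)$, we have $\lambda(L^{(n)})=1+O(1/a)$. All three functions $N$ therefore have uniformly bounded total variation, and

$$|N|+|\dot N|\le C\big(\mathbf 1_{[-C,C]}+a^{-1}\mathbf 1_{[-Ca,Ca]}\big).\tag{11}$$

A fixed compactly supported $\psi$ of bounded variation satisfies $\|\psi_y-\psi\|_2^2\le C\|\psi_y-\psi\|_1\le C|y-1|$ for $y$ near one. Also, $L^{(n)}$ and $\dot L^{(n)}$ have $L_2$ norms $O(a^{-1/2})$. It follows that

$$\|N_y-K\|_2+\|\dot N_y-\dot K\|_2\le Ca^{-1/2}\qquad\text{for }N\in\{K,M\},\ |\log y|\le2/a.\tag{12}$$

Define the Gaussian fields

$$u=u_N(x,t)=r^{-1}\Big(N_h*p-\Big(\int N\Big)p\Big)(x)+\sqrt\varepsilon\,G\big(N_h(x-\cdot)\big),$$

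$$v=v_N(x,t)=r^{-1}\dot N_h*p(x)+\sqrt\varepsilon\,G\big(\dot N_h(x-\cdot)\big).$$

We use the versions given by $G(\psi)=-\int\mathbb B(F_p)\,d\psi$. They are continuous. Moreover $\partial_tu=v$, as one sees by approximating $\mathbb B\circ F_p$ uniformly by smooth functions in the integrated identity. Put

$$\tilde b=\mathbf Eu,\quad\tilde b'=\mathbf Ev,\quad\tilde\sigma^2=\operatorname{Var}u,\quad\tilde\sigma'=\operatorname{Cov}(u,v)/\tilde\sigma,\quad\tilde z=\tilde b/\tilde\sigma,$$

with $\tilde\sigma'=0$ if $\tilde\sigma=0$.

**LEMMA E3.** *Let $N\in\{K,M^0,M\}$ and fix $R$. Uniformly in $x$ and $|t|\le R$,*

$$|\tilde b-b|+|\tilde b'-sb|+|\tilde\sigma-\sigma|+|\tilde\sigma'+\sigma/2|\le C\zeta,\qquad\operatorname{Var}v\le C(\sigma+\zeta)^2.\tag{13}$$

*With probability $1-O(n^{-2})$,*

$$\sup_{|t|\le R}\Big|\Lambda_N(t)-\int_{-T}^T|u_N(x,t)|\,dx\Big|\le CTr\log n=o(\varepsilon).\tag{14}$$

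**PROOF.** The Peano kernels of $N$ and $\dot N$ are supported in $[-Ca,Ca]$ and have $L_1$ norms $O(a^s)$. Also $p^{(s)}=f^{(s)}+O(n^{-1/2})$ uniformly. The bounds for $\tilde b$ and $\tilde b'$ follow from (5), applied to $p$, and the Hölder condition.

Since $f\ge0$ and $f''$ is bounded, $f'^2\le2\|f''\|_\infty f$. Thus $\sqrt f$ is Lipschitz, and

$$p(y)=f(x)+O\big(\ell(\sigma+\ell)\big)\qquad\text{for }|y-x|\le C\ell.$$

The centering terms in the covariances of $u$ and $v$ are $O(\varepsilon(\sigma+\ell)^4)$. The covariance matrix of $(u,v)$ is therefore

$$e^{-t}f(x)\begin{pmatrix}\kappa^2&-\kappa^2/2\\-\kappa^2/2&\|\dot N\|_2^2\end{pmatrix}+O\big(\ell(\sigma+\ell)\big).\tag{15}$$

If $\sigma$ exceeds a large multiple of $\ell$, this gives the remaining bounds in (13). Otherwise $\sigma$, $\tilde\sigma$ and $|\tilde\sigma'|\le\sqrt{\operatorname{Var}v}$ are all $O(\ell)$.

By (9) and integration by parts, $r^{-1}(N_h*\mu_n-(\int N)p)$ differs from $u$ by at most $C\log n/(rnh)\le Cr\log n$, uniformly in $x$ and $|t|\le R$. By (F), the mass of $p$ outside $[-T+1,T-1]$ is smaller than any power of $1/n$. When no observation falls there, $N_h*\mu_n$ vanishes outside $[-T,T]$. This proves (14). □

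The function $t\mapsto\int_{-T}^T|u_N|\,dx$ is absolutely continuous, with derivative

$$\Delta_N(t)=\int_{-T}^TF_N(x,t)\,dx,\qquad F=F_N=\operatorname{sgn}(u)\,v.$$

Let $\Pi$ be the orthogonal projection on the sum of the Wiener chaoses of $G$ of order at least two. Let $\mathcal A=\{x:f(x)\ge\eta\}$, which lies in $[-T,T]$ for large $n$. We define

$$Q_n=\varepsilon^{-1/2}\int_{\mathcal A}\Pi F_K(x,t_0)\,dx.$$

It is centered and uncorrelated with $G(w)$.

We use two standard facts about jointly Gaussian vectors $U,U'$; see Janson (1997).

**(G1)** Suppose that all correlations between linear functions of $U$ and of $U'$ are at most $\varrho\le1$ in absolute value. If $V$ and $V'$ are square integrable functions of $U$ and $U'$ with no chaos components of order below $k$, then $|\mathbf EVV'|\le\varrho^k\|V\|_2\|V'\|_2$. This is Gebelein's inequality. It holds because the projection between the $j$-th chaoses is the $j$-th tensor power of that between the first.

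**(G2)** If $Y$ is centered and jointly Gaussian with $U$, then $\mathbf E\{\psi(U)Y\}$ and $\mathbf E\{\psi(U)(Y^2-\mathbf EY^2)\}$ are the first and second derivatives at $y=0$ of $\mathbf E\psi(U+y\operatorname{Cov}(U,Y))$. This follows from the Cameron–Martin formula.

**LEMMA E4.** *We have $\mathbf EQ_n^2\le C$ and $\mathbf EQ_n^4\le C\varepsilon^{-2}$. For $N\in\{K,M\}$, uniformly in $|t-t_0|\le2/a$,*

$$\mathbf E\Delta_N(t)=\Psi'(t)+o(\sqrt\varepsilon),\tag{16}$$

$$\mathbf E\Big(\frac{\Delta_N(t)-\mathbf E\Delta_N(t)}{\sqrt\varepsilon}-\xi_N\Big)^2\le Ca^{-1/6}.\tag{17}$$

**PROOF.** *The mean.* Regression of $v$ on $u$ gives

$$\mathbf EF=\tilde b'\big(2\Phi(\tilde z)-1\big)+2\tilde\sigma'\phi(\tilde z).\tag{18}$$

By (13), this is $\Gamma(\tilde b,\tilde\sigma)+O(\zeta)$. The partial derivatives of $\Gamma$ are bounded, so $\mathbf EF=\Gamma(b,\sigma)+O(\zeta)$. Now (16) follows from (3), (10) and the decay in (F).

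*The set where $f$ is small.* Write

$$F=s|u|+\operatorname{sgn}(u)(v-su).\tag{19}$$

We have $\operatorname{Var}|u|\le\operatorname{Var}u$ and $\mathbf E(v-su)=O(\zeta)$. Hence

$$\operatorname{Var}F\le C(f(x)+\zeta^2)\le C\max(f(x),\eta).\tag{20}$$

Suppose that $\psi_1,\psi_2$ are supported on disjoint sets of $p$-measure $O(\ell)$. Then $G(\psi_1)$ and $G(\psi_2)$ have covariance $-\int\psi_1p\int\psi_2p$, and so correlation $O(\ell)$ by the Cauchy–Schwarz inequality. Thus, for $x,y\notin\mathcal A$, the covariance of $F(x,t)$ and $F(y,t)$ is always $O(\eta)$, and by (G1) it is $O(\ell\eta)$ when $|x-y|>C\ell$. Therefore

$$\operatorname{Var}\Big(\varepsilon^{-1/2}\int_{[-T,T]\setminus\mathcal A}F\,dx\Big)\le Ca\eta T^2=o(1/a).\tag{21}$$

*The first chaos.* Let $x\in\mathcal A$. By (G2), the first chaos component of $F$ is $A_1(u-\tilde b)+A_2(v-\tilde b')$, where $A_1,A_2$ are the derivatives of (18) with respect to $\tilde b,\tilde b'$. By (13),

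$$A_1=\frac{2\phi(\tilde z)}{\tilde\sigma}(\tilde b'-\tilde\sigma'\tilde z)=(2s+1)\tilde z\phi(\tilde z)+O(\zeta/\sqrt\eta),\qquad A_2=2\Phi(\tilde z)-1.$$

So the first chaos component of $\varepsilon^{-1/2}\int_{\mathcal A}F\,dx$ is $G(k)$, where

$$k(y)=\int_{\mathcal A}\big\{A_1(x)N_h(x-y)+A_2(x)\dot N_h(x-y)\big\}\,dx$$

is uniformly bounded.

Let $f(y)\ge2\eta$ and $|x-y|\le C\ell$. Then $x\in\mathcal A$, and (13) and (F) give

$$\tilde z(x,t)=e^{(s+1/2)(t-t_0)}z(y,t_0)+O(\zeta/\eta).$$

The functions $z\phi(z)$ and $\Phi(z)$ have bounded derivatives with respect to both $z$ and $\log|z|$. Hence

$$A_1(x)=(2s+1)w(y)+O(1/a),\qquad A_2(x)=2\Phi(z(y,t_0))-1+O(1/a).$$

Since $\int\dot N=0$, we obtain $k(y)=(2s+1)w(y)\int N+O(1/a)$. The remaining set $\{f<2\eta\}$ has $p$-measure at most $C\sqrt\eta\int\sqrt f$. We conclude that

$$\mathbf E\Big(G(k)-(2s+1)G(w)\int N\Big)^2\le Ca^{-2}.\tag{22}$$

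This is where $K$ and $M$ differ, since $\int K=1$ and $\int M=0$.

*The higher chaoses at nearby points.* Put $d(x)=\sqrt{f(x)}+|f^{(s)}(x)|$. For $x\in\mathcal A$, let $u_0,v_0,F_0$ denote $u,v,F$ with $N=K$ and $t=t_0$. Within distance $C\ell$ of $x$ we have $p\le Cf(x)$. So (12) and (13) show that $u-u_0$ and $v-v_0$ have $L_2$ norms at most $\delta=Ca^{-1/2}d(x)$. For every $y>0$,

$$\mathbf P\{\operatorname{sgn}u\ne\operatorname{sgn}u_0\}\le\mathbf P\{|u_0|\le y\}+\mathbf P\{|u-u_0|>y\}\le Cy/\sigma+\delta^2/y^2.$$

The choice $y=(\sigma\delta^2)^{1/3}$ bounds this by $C(\delta/\sigma)^{2/3}$. The $L_4$ norm of $v_0-su_0$ is $O(\sigma)$. By (19) and the Cauchy–Schwarz inequality,

$$\mathbf E(F-F_0)^2\le C\delta^2+C\sigma^2(\delta/\sigma)^{1/3}\le Ca^{-1/6}d(x)^2.$$

Put $V(x)=\Pi(F-F_0)$. For each fixed $C_1$ it follows that

$$\iint_{x,y\in\mathcal A,\ |x-y|\le C_1\varepsilon}|\mathbf EV(x)V(y)|\,dx\,dy\le C\varepsilon a^{-1/6}.\tag{23}$$

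*The higher chaoses at distant points.* The functions $K$ and $\dot K$ are linearly independent, because $\int K=1$, $\int\dot K=0$ and $\dot K\ne0$. By (12) and (15), the smallest eigenvalue of the covariance matrix of $(u,v)$ is at least $cf(x)$ on $\mathcal A$.

Take one pair $(u,v)$ at $x\in\mathcal A$ and another at $y\in\mathcal A$, each with either kernel and any allowed $t$. Let $|x-y|>C_1\varepsilon$, with $C_1$ large. By (11), their cross covariances are at most

$$C\sqrt{f(x)f(y)}\,\big(a^{-1}\mathbf 1_{\{|x-y|\le C\ell\}}+\varepsilon\big)$$

in absolute value, where the term $\varepsilon$ comes from the centering. Hence (G1) applies with $k=2$ and $\varrho=C(a^{-1}\mathbf 1_{\{|x-y|\le C\ell\}}+\varepsilon)$. Use it, with (20), on the four terms of $\mathbf EV(x)V(y)$. Their integrals over such $x,y$ are at most

$$C\iint\sqrt{f(x)f(y)}\,\big(a^{-2}\mathbf 1_{\{|x-y|\le C\ell\}}+\varepsilon^2\big)\,dx\,dy\le C(\varepsilon/a+\varepsilon^2).\tag{24}$$

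By (23) and (24), $\varepsilon^{-1/2}\int_{\mathcal A}\Pi F\,dx-Q_n$ has second moment $O(a^{-1/6})$. Together with (21) and (22), this proves (17).

The same division into nearby and distant points, applied to $\Pi F_0$ and using (20), gives $\mathbf EQ_n^2\le C$. The $L_4$ norm of $\Pi F_0$ is at most $Cd(x)$, so Minkowski's inequality gives $\mathbf EQ_n^4\le C\varepsilon^{-2}$. □

**LEMMA E5.** $\liminf_n\mathbf EQ_n^2>0$.

**PROOF.** Take $N=K$ and $t=t_0$. Let $I$ be a compact interval on which $f>0$ and $f^{(s)}\ne0$, and put

$$U_n=\varepsilon^{-1/2}\int_I\big\{(u(y)-\tilde b(y))^2-\tilde\sigma^2(y)\big\}\,dy.$$

This variable belongs to the second chaos. The covariance of $u(x)$ and $u(y)$ is bounded, and is $O(\varepsilon)$ for $|x-y|>C_1\varepsilon$. Hence $\mathbf EU_n^2\le C$, and it suffices to show that $\mathbf EQ_nU_n$ has a nonzero limit.

For $x\in\mathcal A$ and $y\in I$, put $c_1=\operatorname{Cov}(u(x),u(y))$ and $c_2=\operatorname{Cov}(v(x),u(y))$. By (G2), (18) and (13),

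$$\operatorname{Cov}\big(F(x),(u(y)-\tilde b(y))^2\big)=\frac{c_1^2}{\tilde\sigma}\Big\{\phi(\tilde z)\big(1-(2s+1)\tilde z^2\big)+o(1)\Big\}+\frac{4c_1c_2\phi(\tilde z)}{\tilde\sigma},$$

uniformly, where $\tilde\sigma$ and $\tilde z$ are taken at $x$. Now $\mathbf EQ_nU_n$ is $\varepsilon^{-1}$ times the integral of this covariance over $\mathcal A\times I$.

For $|x-y|>C_1\varepsilon$, both $c_1$ and $c_2$ are $O(\varepsilon f(x))$, so these points contribute $O(\varepsilon)$. For $x=y+h\omega$ with $\omega$ bounded,

$$c_1\to\sigma^2(y)\rho(\omega),\qquad c_2\to\tfrac12\sigma^2(y)\dot\rho(\omega),\qquad\text{where }\rho=K*K/\kappa^2.$$

Since $2\int\rho\dot\rho=-\int\rho^2$, bounded convergence gives

$$\mathbf EQ_nU_n\to-(2s+1)\,e^{t_0}\int\rho^2\ \int_I\sigma^3z^2\phi(z)\,dy\ne0.\qquad\square$$

**Proof of Lemma E1.** The claims about $Q_n$ are in Lemmas E4 and E5.

Apply Lemma A2 to $N=K$ and $N=M^0$, with $A=\Psi(t_0)+1$ and $R>|t_0|+1$. We have $\Lambda_N\le C/r$, and $\int_{-T}^T|u|$ has $L_2$ norm $O(T)$. So the event on which (14) fails contributes $O(T/n)$ to their expectations. Thus (13) and (14) give $\mathbf E\Lambda_N=\Psi+O(T\zeta)$ on $[-R,R]$.

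Let $\Omega_n$ be the intersection of the events in Lemmas A2 and E3. On $\Omega_n$, both $\Lambda_K$ and $\Lambda_{M^0}$ are within $\varepsilon^{1/3}$ of $\Psi$ on $[-R,R]$, and are at least $A$ elsewhere. Since $\Psi(t)-\Psi(t_0)\ge c(t-t_0)^2$ on $[-R,R]$, claims (i) and (ii) follow.

For (iii), let $e_N(y)$ be the random variable that is squared in (17), taken at $t=t_0+\sqrt\varepsilon\,y$. By (14) and (16), on $\Omega_n$,

$$Y_N(\tau)=\frac{\Psi(t_0+\sqrt\varepsilon\,\tau)-\Psi(t_0)}\varepsilon+\xi_N\tau+\int_0^\tau e_N(y)\,dy+o(1)(1+|\tau|),$$

with a deterministic bound for the $o(1)$, uniformly in $|\tau|\le\tau_n$. The first term is $(\chi/2+o(1))\tau^2$. By the Cauchy–Schwarz inequality,

$$\Big|\int_0^\tau e_N(y)\,dy\Big|\le(1+|\tau|)\Big(\int_{-\tau_n}^{\tau_n}\frac{e_N(y)^2}{1+|y|}\,dy\Big)^{1/2}.$$

By (17), the last integral has expectation $O(a^{-1/6}\log n)$, which tends to zero. Take for $S_n$ the sum of these square roots for $N=K$ and $N=M$, plus the deterministic $o(1)$. □

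## Section 5: A LOWER BOUND FOR ALL SMOOTHING FACTORS

By Theorem E1, the smoothing factor $H$ attains the constant $\gamma(f)$ at every member of each family (8). No rule does better, even if it is designed with knowledge of $f$. We write $\mathbf E_\theta$ for expectation under $p_{n,\theta}$.

**THEOREM B1.** *Assume (K) and (F), and let $\gamma'<\gamma(f)$. There is a $q_0\in C_c^\infty(\mathbb R)$ with the following property. For every sequence of data-based smoothing factors $H'$, there is a finite set $\Theta\subset\mathbb R$ such that*

$$\liminf_{n\to\infty}\ \max_{\theta\in\Theta}\ n^{1/(2s+1)}\left(\frac{\mathbf E_\theta J_n(H')}{\mathbf E_\theta\inf_hJ_n(h)}-1\right)\ge\gamma'.$$

**PROOF.** We turn $H'$ into an estimate of the linear functional $\int wp$. Fix $q$ and $\theta$, let $\tau'$ be the local coordinate of $H'$, and put

$$\mathcal R_n=\frac{J_n(H')-\inf_hJ_n(h)}{r\varepsilon}\ge0.$$

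On $\Omega_n\cap\{|\tau'|>\tau_n\}$, Lemma E1(ii) gives $\mathcal R_n\ge c\tau_n^2\to\infty$. On $\Omega_n\cap\{|\tau'|\le\tau_n\}$, Lemmas E1(iii) and E2, with $\xi_K=O_P(1)$, give

$$\mathcal R_n\ge\big(\chi/2-o_P(1)\big)(\tau'+\xi_K/\chi)^2-o_P(1).$$

Hence, for each fixed $A>0$,

$$\mathcal R_n\ge\min\big\{A,\tfrac12\chi(\tau'+\xi_K/\chi)^2\big\}-o_P(1).\tag{25}$$

By (9), $G(\psi)=\sqrt n(\int\psi\,d\mu_n-\int\psi p)+o_P(1)$ for $\psi\in C_c^\infty$. This extends to $\psi=w$ by approximation in $L_2(f)$. Define

$$\hat\vartheta_n=\sqrt n\Big(\int w\,d\mu_n-\int wf\Big)+\frac{\chi}{2s+1}(\tau'-\hat\tau_M).$$

This is a statistic, since it involves $f$ and the data but not $\theta$. By Lemma E2, $\xi_K=-\chi\hat\tau_M+(2s+1)G(w)+o_P(1)$. Therefore

$$\tau'+\frac{\xi_K}\chi=\frac{2s+1}{\chi}\Big(\hat\vartheta_n-\theta\int wqf\Big)+o_P(1).$$

The loss $l_A(y)=\min\{A,(2s+1)^2y^2/(2\chi)\}$ is bounded and uniformly continuous. As $\mathcal R_n\ge0$, (25) yields

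$$\mathbf E_\theta\mathcal R_n\ge\mathbf E_\theta\,l_A\Big(\hat\vartheta_n-\theta\int wqf\Big)-o(1).\tag{26}$$

The family $y\mapsto f(1+yq)$ is differentiable in quadratic mean at zero, with Fisher information $\mathcal I=\int q^2f$, which we take to be positive. For any sequence of statistics, the local asymptotic minimax theorem of Hájek and Le Cam (van der Vaart, 1998, Theorem 8.11) gives

$$\sup_{\Theta\text{ finite}}\ \liminf_{n\to\infty}\ \max_{\theta\in\Theta}\ \mathbf E_\theta\,l_A\Big(\hat\vartheta_n-\theta\int wqf\Big)\ \ge\ \mathbf E\,l_A\Big(\mathcal I^{-1/2}Z\int wqf\Big).$$

As $q_0$ approaches $w$ in $L_2(f)$ and $A\to\infty$, the right side tends to $(2s+1)^2\operatorname{Var}_fw(X_1)/(2\chi)$. By (7), this equals $\gamma(f)\Psi(t_0)$. Fix $q_0$ and $A$ for which the right side exceeds $\gamma'\Psi(t_0)$. The theorem now follows from (26), because $\mathbf E_\theta\inf_hJ_n(h)\sim r\Psi(t_0)$ for each $\theta$. □

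## Section 6: REFERENCES

A. Berlinet and L. Devroye, "A comparison of kernel density estimates," *Publications de l'Institut de Statistique de l'Université de Paris*, vol. 38, pp. 3–59, 1994.

M. Csörgő and L. Horváth, "Central limit theorems for $L_p$-norms of density estimators," *Probability Theory and Related Fields*, vol. 80, pp. 269–291, 1988.

L. Devroye, *A Course in Density Estimation*, Birkhäuser, Boston, 1987.

L. Devroye, "The double kernel method in density estimation," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, vol. 25, pp. 533–580, 1989.

L. Devroye and L. Györfi, *Nonparametric Density Estimation: The $L_1$ View*, John Wiley, New York, 1985.

L. Devroye and G. Lugosi, "A universally acceptable smoothing factor for kernel density estimates," *Annals of Statistics*, vol. 24, pp. 2499–2512, 1996.

L. Devroye and G. Lugosi, "Nonasymptotic universal smoothing factors, kernel complexity and Yatracos classes," *Annals of Statistics*, vol. 25, pp. 2626–2637, 1997.

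J. Fan and J. S. Marron, "Best possible constant for bandwidth selection," *Annals of Statistics*, vol. 20, pp. 2057–2070, 1992.

P. Hall and I. Johnstone, "Empirical functionals and efficient smoothing parameter selection" (with discussion), *Journal of the Royal Statistical Society, Series B*, vol. 54, pp. 475–530, 1992.

P. Hall and J. S. Marron, "On the amount of noise inherent in bandwidth selection for a kernel density estimator," *Annals of Statistics*, vol. 15, pp. 163–181, 1987.

P. Hall and M. P. Wand, "Minimizing $L_1$ distance in nonparametric density estimation," *Journal of Multivariate Analysis*, vol. 26, pp. 59–88, 1988.

J. D. Hart and S. Yi, "One-sided cross-validation," *Journal of the American Statistical Association*, vol. 93, pp. 620–631, 1998.

S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.

M. C. Jones, "On some kernel density estimation bandwidth selectors related to the double kernel method," *Sankhyā Series A*, vol. 60, pp. 249–264, 1998.

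J. Komlós, P. Major, and G. Tusnády, "An approximation of partial sums of independent RV's, and the sample DF. I," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, vol. 32, pp. 111–131, 1975.

C. McDiarmid, "On the method of bounded differences," in: *Surveys in Combinatorics 1989*, pp. 148–188, Cambridge University Press, 1989.

O. Y. Savchuk, J. D. Hart, and S. J. Sheather, "Indirect cross-validation for density estimation," *Journal of the American Statistical Association*, vol. 105, pp. 415–423, 2010.

W. Stuetzle and Y. Mittal, "Some comments on the asymptotic behavior of robust smoothers," in: *Smoothing Techniques for Curve Estimation*, Lecture Notes in Mathematics 757, pp. 191–195, Springer-Verlag, 1979.

A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, 1998.
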